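# Online Robust Reinforcement Learning without Dual Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods for distributionally robust reinforcement learning (DR-RL) with general function approximation use a value class that is closed under the robust Bellman operator, together with a class of dual functions. The usual assumption on the dual class is called realizability, but it is a completeness condition: the class must contain the optimal multipliers for *every* candidate value function. We determine the cost of representing only the multipliers of the optimal value function.

Let $d$ be the robust Bellman–Eluder dimension, $\sigma\le 1/9$ the radius, $K$ the number of episodes, and $m\le H-2$ the number of steps that lack dual completeness. For total variation and $\chi^2$ sets and each fixed horizon $H$, the minimax regret for large $K$ is
$$\widetilde\Theta\Big(\sqrt{dK\,(1+\sigma d)^m}\Big).$$
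The lower bound also covers KL sets and uses a linear, exactly Bellman-complete value class. For total variation it holds even when the optimal dual function is given to the learner. At any fixed radius in this range, regret can stay linear for exponentially many episodes.

## 1 Introduction

An agent is often deployed under dynamics that differ from those it was trained on. DR-RL prepares for this by maximizing the worst-case return over a set of transition kernels [16]. An online learner sees one nominal successor per visit, and a worst-case expectation is not an average over successors. Duality resolves this: with the right Lagrange multiplier at each state–action pair, the worst-case expectation becomes an ordinary one. Panaganti et al. [4] proposed fitting these multipliers from a function class $\mathcal G$. Ghosh, Atia and Wang [1] brought the method to online learning and introduced the robust Bellman–Eluder (BE) dimension.

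The right multiplier depends on the function being backed up. For total variation (TV), it is a quantile of the next-state value. Both works assume that $\mathcal G$ approximately contains the right multipliers for every member of the value class $\mathcal F$, including all the wrong members. We call this *dual completeness*. It is a demanding condition, since enlarging $\mathcal F$ can destroy it.

It also looks unnecessary. The robust Bellman equation for $Q^\star$ involves one dual function per step, and a wrong multiplier always errs on the pessimistic side. We reserve the term *dual realizability* for the assumption that $\mathcal G$ contains that one function, and ask:

> *If the value class is Bellman complete and has low robust BE dimension, is dual realizability enough? If not, what does it cost?*

Our results are as follows.

**The rate.** Up to logarithms, each step without dual completeness multiplies the minimax regret by $\sqrt{1+\sigma d}$ (Corollary 1). At a fixed horizon, dual realizability is therefore as good as dual completeness precisely when $\sigma\lesssim 1/d$.

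**Hardness with a known dual function.** We construct linear, exactly complete classes on which every algorithm pays this price, for TV, $\chi^2$ and KL sets (Theorem 2). For TV the dual class is a singleton, so the difficulty does not come from learning the optimal multipliers. The separation from dual completeness is exponential in the horizon (Corollary 2).

**A matching algorithm.** We evaluate the dual integrand over a confidence band for $V^\star$ and test candidates with weighted dual losses (Theorem 1). No coverage assumption is used.

## 2 Related Work

**DR-RL with Function Approximation.** Functional dual fitting appears in offline and hybrid learning [4, 5], online learning [1], and online robust games [2, 3]. Each of these works fits a dual function to every candidate. We know of no earlier regret bound, upper or lower, under dual realizability alone. Tabular online DR-RL is studied in [11, 12]. The hardness results there come from states that matter in the worst case but are rarely or never visited. Our lower bound has a different cause.

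**Non-Robust RL with Function Approximation.** Completeness and low BE dimension give $\widetilde O(\sqrt{dK})$ regret [6], through the eluder argument of [7]. Without completeness, linear realizability of $Q^\star$ is exponentially hard [8, 9]. We take from Weisz, Amortila and Szepesvári [8] the use of a hidden optimal action, nearly orthogonal features (see also [10]), and geometrically changing scales. Their instances cannot be complete, because the algorithm of [6] would then solve them.

**Connections and Distinctions.** Mixing distributions with the same conditional value-at-risk can change that value [13]. Variation across covariates that never repeat cannot be observed, a fact used for regression lower bounds in [14]. Our new step is to use such hidden variation to *create* exact Bellman completeness, without changing $Q^\star$, its dual function, or the law of the data.

The algorithm draws on statewise optimism [19] and on weighted moment tests with a quadratic offset [18]. The one-sided validity of a wrong multiplier is used in [15].

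We do not rely on the regret theorem of [1]. Its error decomposition is derived along worst-case trajectories and then applied along nominal ones, a step we could not justify. The case $m=0$ of our Theorem 1 supplies the baseline we need.

## 3 Preliminaries and Problem Formulation

### 3.1 Distributionally Robust Markov Decision Process

The horizon is $H\ge2$. There are finite state sets $\mathcal S_h$, a finite action set $\mathcal A$, deterministic rewards $r_h\in[0,1]$, and nominal kernels $P_h^\star$. We write $x=(s,a)$. At each $(h,x)$, an adversary may choose any next-state law within $\phi$-divergence $\sigma\in(0,1]$ of $P_h^\star(\cdot|x)$.

We consider TV ($\phi(z)=|z-1|/2$), $\chi^2$ ($\phi(z)=(z-1)^2$), and KL ($\phi(z)=z\log z$). For TV we assume, as in [1], an absorbing zero-reward failure state $\bot$. All candidate value functions vanish there.

View a next-state value $V$ as a random variable under the nominal law. Its worst-case expectation is
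$$\rho(V)=\min_{z\in\mathcal Z}\mathbb E[zV],\qquad
\mathcal Z=\begin{cases}\{0\le z\le1:\ \mathbb Ez=1-\sigma\}&\text{TV},\\ \{z\ge0:\ \mathbb Ez=1,\ \mathbb E\phi(z)\le\sigma\}&\chi^2,\text{ KL}.\end{cases}$$
The TV adversary moves the top $\sigma$ of the mass to $\bot$, so in that case
$$\rho(V)=\int_0^\infty\big(\mathbb P(V>y)-\sigma\big)_+\,dy.\tag{1}$$
For $\chi^2$ and KL, $\rho$ is defined for every bounded $V$ and commutes with translations and positive scalings. We write $\rho_{h,x}$ when the nominal law is $P_h^\star(\cdot|x)$.

### 3.2 Policy and Robust Value Function

For $f:\mathcal S_{h+1}\times\mathcal A\to[0,H]$, put $V_f(s)=\max_af(s,a)$ and
$$\mathcal T_hf(x)=r_h(x)+\rho_{h,x}(V_f).$$
The optimal robust values satisfy $Q_h^\star=\mathcal T_hQ_{h+1}^\star$ and $V_h^\star=V_{Q_h^\star}$. A Markov policy has robust value
$$V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}\big[r_h(s,a)+\rho_{h,(s,a)}(V_{h+1}^\pi)\big].$$
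All values at step $H+1$ are zero [16].

### 3.3 Online Distributionally Robust RL

In episode $k$ the learner sees $s_1^k$, chooses $\pi^k$, and runs it under $P^\star$. It observes the pairs $x_h^k$ and the rewards $r_h^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

## 4 Robust Bellman Operator with a Realizable Dual Class

**Function approximation.** The learner has finite classes $\mathcal F_h$ of $[0,H]$-valued functions, with $\mathcal F_{H+1}=\{0\}$.

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$. In particular, $Q_h^\star\in\mathcal F_h$.

**Definition 1 (Robust BE dimension [1]).** Let $\mathcal D_h$ be a family of distributions over pairs at step $h$. Then $\dim^{\rm rob}_{\rm BE}(\mathcal F,\mathcal D,\varepsilon)$ is the largest $T$ for which, at some step $h$, there are $\mu_1,\dots,\mu_T\in\mathcal D_h$ and residuals $\xi_1,\dots,\xi_T\in\mathcal F_h-\mathcal T_h\mathcal F_{h+1}$ with
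$$|\mathbb E_{\mu_i}\xi_i|>\varepsilon+\Big(\sum_{t<i}(\mathbb E_{\mu_t}\xi_i)^2\Big)^{1/2}\quad\text{for all }i\le T.$$

The two families in [1] are the point masses $\mathcal D_\Delta$ and the greedy roll-in distributions $\mathcal D_{\mathcal F}$. Our upper bound uses $\mathcal D_\Delta$. Our lower bound holds for both.

**Dual functions.** We apply duality to the *robustness premium* $\Pi(V)=\mathbb EV-\rho(V)$. The multipliers $\theta$ and their integrands are
$$\begin{aligned}\psi_\nu(v)&=(v-\nu)_++\sigma\nu,&&\nu\in[0,H]&&\text{(TV)},\\
\psi_{\eta,\nu}(v)&=v-\nu+\eta\sigma+\eta\phi^\star\big((\nu-v)/\eta\big),&&\eta>0,\ \nu\in\mathbb R&&(\chi^2,\text{ KL}),\end{aligned}$$
where $\phi^\star(y)=\sup_{z\ge0}\{zy-\phi(z)\}$. We always allow the trivial multiplier $\psi_0(v)=v$ for nonnegative $V$. Lagrangian duality [17] gives
$$\Pi(V)=\inf_\theta\mathbb E\psi_\theta(V).\tag{2}$$

Applying (2) to constants shows that $\psi_\theta\ge0$ on $[0,H]$. Equation (2) also expresses $\rho(V)$ as a supremum of affine functions of the law of $V$. Along a segment of laws, $\rho$ is therefore convex and lower semicontinuous, and hence continuous.

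A multiplier is *optimal for $V$* if it attains (2). A dual function $g$ assigns a multiplier to each pair. It is *optimal for $f\in\mathcal F_{h+1}$* if $g(x)$ is optimal for $V_f$ at every nominally reachable $x$. The learner has finite classes $\mathcal G_h$ of dual functions. We write $|\mathcal F|=\max_h|\mathcal F_h|$ and $|\mathcal G|=\max_h|\mathcal G_h|$.

**Definition 2.** Step $h$ is *dual realizable* if $\mathcal G_h$ contains a function optimal for $Q_{h+1}^\star$. It is *dual complete* if $\mathcal G_h$ contains an optimal function for each $f\in\mathcal F_{h+1}$.

Dual completeness at every step is Assumption 2 of [1] with zero approximation error.

**Assumption 2.** Every step is dual realizable. Every step outside a known set $\mathcal H$ of size $m$ is dual complete.

The choice $\mathcal H=[H-1]$ requires only dual realizability. If $r_H$ is known, so that $\mathcal F_H=\{r_H\}$, the same is true of $\mathcal H=[H-2]$.

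**Assumption 3 (Envelope).** For all $h$, $g\in\mathcal G_h$, $x$, and $s'$ in the support of $P_h^\star(\cdot|x)$, we have $\psi_{g(x)}(V_f(s'))\le B$. Here $f=Q_{h+1}^\star$ if $h\in\mathcal H$, and $f$ ranges over $\mathcal F_{h+1}$ otherwise.

This is weaker than the envelope condition of [1]. For TV it always holds with $B=H$.

**Banded dual integrands.** The next lemma lets one dual function serve all candidates near $V^\star$. Put $\Lambda=1$ for TV and $\Lambda=\sqrt{1+\sigma}$ for $\chi^2$.

**Lemma 1.** Consider TV or $\chi^2$. Let $V$ and $V^\star$ lie between the $[0,H]$-valued variables $\underline V\le\overline V$, and put
$$\widehat\psi_\theta=\min_{v\in[\underline V,\overline V]}\psi_\theta(v),\qquad b=\sqrt\sigma\,\|\overline V-\underline V\|_2 .$$
Then:

- (a) $\rho(\overline V)-\rho(\underline V)\le\Lambda\|\overline V-\underline V\|_2$.
- (b) $\mathbb E\widehat\psi_\theta\ge\Pi(V)-b$ for every $\theta$.
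- (c) $\mathbb E\widehat\psi_\theta\le\Pi(V)+b$ if $\theta$ is optimal for $V^\star$.

## 5 Banded Robust Fitted Learning Algorithm

The algorithm maintains nested sets $\mathcal F_h^k$. In episode $k$ it uses
$$\overline V_h^k=\max_{f\in\mathcal F_h^{k-1}}V_f,\qquad \underline V_h^k=\min_{f\in\mathcal F_h^{k-1}}V_f,\qquad \omega_h^k=\overline V_h^k-\underline V_h^k .$$
For $f'\in\mathcal F_{h+1}$ and $g\in\mathcal G_h$, the transition $(x,s')=(x_h^t,s_{h+1}^t)$ gives the target
$$y_h^t(f',g)=r_h^t+V_{f'}(s')-\min\{B,\widehat\psi\},$$
where
$$\widehat\psi=\begin{cases}\min\{\psi_{g(x)}(v):\underline V_{h+1}^t(s')\le v\le\overline V_{h+1}^t(s')\}&h\in\mathcal H,\\ \psi_{g(x)}(V_{f'}(s'))&h\notin\mathcal H.\end{cases}$$

Set $R=H+B$, $\iota=\log(4H|\mathcal F|^3|\mathcal G|/\delta)$, $\|u\|_{h,k}^2=\sum_{t\le k}u(x_h^t)^2$, and
$$\beta_h^k=5R^2\iota+4\sigma\,\mathbf 1\{h\in\mathcal H\}\sum_{t\le k}\omega_{h+1}^t(s_{h+1}^t)^2 .$$
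Let $\mathcal W_h=\{(f_1-f_2)_+:f_1,f_2\in\mathcal F_h\}$. A pair $(f,f')\in\mathcal F_h\times\mathcal F_{h+1}$ *passes at time $k$* if, for every $u\in\mathcal W_h$,
$$\Big|\max_{g\in\mathcal G_h}\sum_{t\le k}u(x_h^t)\big(y_h^t(f',g)-f(x_h^t)\big)\Big|\le\tfrac14\|u\|_{h,k}^2+\beta_h^k.\tag{3}$$
The maximization in (3) fits the dual function to a weighted dual loss. The weights are nonnegative so that weak duality survives the summation. Every pair passes at time $0$.

> **Algorithm 1: Banded Robust Fitted Learning**
>
> Set $\mathcal F_h^0=\mathcal F_h$, and keep $\mathcal F_{H+1}^k=\{0\}$ throughout. For $k=1,\dots,K$:
>
> 1. Run the policy $\pi_h^k(s)\in\arg\max_a\max_{f\in\mathcal F_h^{k-1}}f(s,a)$.
> 2. For $h=H,\dots,1$, let $\mathcal F_h^k$ consist of the $f\in\mathcal F_h^{k-1}$ such that $(f,f')$ passes at time $k$ for some $f'\in\mathcal F_{h+1}^k$. If there is no such $f$, set $\mathcal F_h^k=\mathcal F_h^{k-1}$.

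## 6 Theoretical Guarantees

**Theorem 1 (Upper bound).** Consider TV or $\chi^2$ under Assumptions 1–3. Let $d\ge\max\{1,\dim^{\rm rob}_{\rm BE}(\mathcal F,\mathcal D_\Delta,1/\sqrt K)\}$ and $L=\log(eHK)$. For arbitrary initial states, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le63\,(H+B)H^{3/2}\Lambda^H\,\big(1+32\sqrt{\sigma dL}\big)^m\sqrt{dKL\iota}.$$

**Theorem 2 (Lower bound).** Consider TV, $\chi^2$ or KL with $\sigma\le1/9$. Let $0\le m\le H-2$, and let $n,K$ be positive integers such that
$$D:=\frac{n}{460^2\log(4HK)}\ge1 .$$
Suppose that $\sigma^2D\ge1$ or $K\ge D\sigma^{-m}$. There are classes $\mathcal F,\mathcal G$ and a finite family of robust MDPs with i.i.d. initial states such that the following hold.

- (i) Every member satisfies Assumptions 1 and 2 with $\mathcal H=[m]$. For TV and $\chi^2$, it satisfies Assumption 3 with $B=H$.
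- (ii) The functions in $\mathcal F$ are linear in known features of dimension $n+1$. In every member, $\dim^{\rm rob}_{\rm BE}(\mathcal F,\mathcal D,1/\sqrt K)=O(n\log(HK))$ for every family $\mathcal D$.
- (iii) $|\mathcal F|\le2^{m+2}HK$ and $|\mathcal G|\le4HK$. For TV, $|\mathcal G|=1$.
- (iv) For every algorithm, some member has
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac1{160}\min\Big\{K,\ \sqrt{DK(\sigma D)^m}\Big\}.$$

**Technical novelties and implications.** Informally, both bounds reflect the same mechanism. A value error of size $\omega$ at step $h+1$ leaves an error of size $\sqrt\sigma\,\omega$ in the premium, which the optimal dual function cannot remove. Extrapolation across a class of dimension $d$ magnifies this by $\sqrt d$. Lemma 1 confines the loss to that amount, and Theorem 2 makes it occur at $m$ consecutive steps.

Let $\mathfrak R_m(d,\sigma,K)$ be the minimax expected regret over problems satisfying Assumptions 1–3 with
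$$|\mathcal H|\le m,\qquad B=H,\qquad \dim^{\rm rob}_{\rm BE}(\mathcal F,\mathcal D_\Delta,1/\sqrt K)\le d,\qquad |\mathcal F|,|\mathcal G|\le2^HHK .$$
The learner is given $\mathcal F$, $\mathcal G$ and $\mathcal H$.

**Corollary 1 (Minimax rate).** Fix $H$ and $m\le H-2$. Consider TV or $\chi^2$ with $\sigma\le1/9$. There is an absolute constant $C$ such that, whenever $d\ge C\log^2(HK)$ and $K\ge d^{m+1}$,
$$\mathfrak R_m(d,\sigma,K)=\widetilde\Theta\Big(\sqrt{dK(1+\sigma d)^m}\Big).$$
Here $\widetilde\Theta$ hides constants and powers of $\log K$ that depend only on $H$.

In particular, with a known last reward and dual realizability alone, the rate is $\sqrt{dK(1+\sigma d)^{H-2}}$.

**Corollary 2 (Exponential separation).** Let $\sigma\le1/9$ and $K=2^{H-2}$. For each of the three divergences, there is a complete and dual realizable family with robust BE dimension $O(H^2/\sigma^2)$ and $\log(|\mathcal F||\mathcal G|)=O(H)$ on which every algorithm has worst-case expected regret at least $K/160$. For TV, dual complete problems with these parameters admit expected regret $\mathrm{poly}(H,1/\sigma)\sqrt K$.

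**Remark 1 (Scope).** For any horizon, the factor $(1+32\sqrt{\sigma dL})^m$ in Theorem 1 is at most $e$ when $\sigma\le1/(1024H^2dL)$. We do not determine the growth in $m$ for radii between this value and roughly $1/d$. We prove no upper bound for KL. Algorithm 1 is not claimed to be computationally efficient, and the lower bound uses $4HK$ actions.

### 6.1 Comparison

The table suppresses logarithms and, in the regret bounds, factors depending only on $H$ and $B$.

| Work | Robust | Value class | Dual class | Result |
|---|---|---|---|---|
| [6] | No | Complete | None | Regret $\sqrt{dK}$ |
| [8] | No | Linear, realizable only | None | Exponential lower bound |
| [1] | Yes | Complete | Complete | Stated regret $\sqrt{dK}$, for $\mathcal D_{\mathcal F}$ |
| [3] | Yes, games | Complete | Complete | Conditional bound under occupancy transfer |
| **This paper** | Yes | Complete | Only realizable at $m$ steps | $\sqrt{dK(1+\sigma d)^m}$, upper and lower |

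## 7 Conclusion

Low robust BE dimension and Bellman completeness do not make online DR-RL tractable, even when the optimal multipliers are known. The dual functions of incorrect candidates matter, and each step that lacks them costs a factor $\sqrt{1+\sigma d}$ in regret. The dependence on a growing horizon for $\sigma\lesssim1/d$ and an upper bound for KL remain open.

## 8 Appendix

### 8.1 Proof of the main results

#### 8.1.1 Proof of Lemma 1

Every $z\in\mathcal Z$ has $\mathbb Ez^2\le\Lambda^2$ and $\mathbb E(1-z)^2\le\sigma$. For TV, the second bound follows from $(1-z)^2\le1-z$. Since $\rho(V)=\min_z\mathbb E[zV]$ and $\Pi(V)=\max_z\mathbb E[(1-z)V]$, Cauchy–Schwarz gives (a) and
$$|\Pi(V)-\Pi(V')|\le\sqrt\sigma\,\|V-V'\|_2 .$$

We have $\widehat\psi_\theta=\psi_\theta(\widetilde V)$ for some variable $\widetilde V$ in the band. By (2), $\mathbb E\widehat\psi_\theta\ge\Pi(\widetilde V)\ge\Pi(V)-b$, which is (b).

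If $\theta$ is optimal for $V^\star$, then $\mathbb E\widehat\psi_\theta\le\mathbb E\psi_\theta(V^\star)=\Pi(V^\star)\le\Pi(V)+b$, which is (c). ∎

#### 8.1.2 Proof of Theorem 1

**Step 1: The good event.** Let $\mathbb E_h^t$ denote conditional expectation given the history up to and including $x_h^t$. Define
$$U_h^k=\overline V_h^k-\min\{\underline V_h^k,V_h^{\pi^k}\}.$$
This function is fixed before episode $k$, and $0\le\omega_h^k\le U_h^k\le H$.

By Lemma T1 and a union bound, with probability at least $1-\delta$, the following hold for all $h$, $k$, $u\in\mathcal W_h$, $f'$ and $g$:
$$\Big|\sum_{t\le k}u(x_h^t)\big(y_h^t(f',g)-\mathbb E_h^ty_h^t(f',g)\big)\Big|\le\tfrac18\|u\|_{h,k}^2+R^2\iota,\tag{4}$$
$$\sum_{t\le k}\mathbb E_h^t\big[\omega_{h+1}^t(s_{h+1}^t)^2\big]\le2\sum_{t\le k}\omega_{h+1}^t(s_{h+1}^t)^2+2H^2\iota,\tag{5}$$
$$\sum_{t\le k}\mathbb E_h^t\big[U_{h+1}^t(s_{h+1}^t)^2\big]\le\Big(1+\frac1H\Big)\sum_{t\le k}U_{h+1}^t(s_{h+1}^t)^2+2H^3\iota.\tag{6}$$

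Work on this event, and put $W_h=\big(\sum_{k\le K}U_h^k(s_h^k)^2\big)^{1/2}$. Lemma K1(a) gives $\overline V_1^k\ge V_1^\star$. Therefore
$$\mathrm{Regret}(K)\le\sum_kU_1^k(s_1^k)\le\sqrt K\,W_1.$$

**Step 2: A one-step recursion.** Fix $h,k$, and write $s=s_h^k$ and $x=x_h^k$. Choose $f_1,f_2\in\mathcal F_h^{k-1}$ with $f_1(x)=\overline V_h^k(s)$ and $V_{f_2}(s)=\underline V_h^k(s)$. Each $f_i$ has a partner $f_i'\in\mathcal F_{h+1}^{k-1}$ with which it passed at time $k-1$.

Let $\xi_h^k$ be whichever residual $f_i-\mathcal T_hf_i'$ is larger in absolute value at $x$, and put $e_h^k=|\xi_h^k(x)|$. Since $\rho$ is monotone,
$$\begin{aligned}\overline V_h^k(s)&\le r_h(x)+\rho_{h,x}(\overline V_{h+1}^k)+e_h^k,\\
\underline V_h^k(s)\ge f_2(x)&\ge r_h(x)+\rho_{h,x}(\underline V_{h+1}^k)-e_h^k,\\
V_h^{\pi^k}(s)&=r_h(x)+\rho_{h,x}(V_{h+1}^{\pi^k}).\end{aligned}$$
Lemma 1(a) now gives
$$U_h^k(s_h^k)\le2e_h^k+\Lambda\big(\mathbb E_h^k[U_{h+1}^k(s_{h+1}^k)^2]\big)^{1/2}.$$
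By Minkowski's inequality and (6),
$$W_h\le2\Big(\sum_k(e_h^k)^2\Big)^{1/2}+\Lambda\sqrt{1+1/H}\;W_{h+1}+\Lambda\sqrt{2H^3\iota}.\tag{7}$$

**Step 3: Bounding the residuals.** By Lemma K1(b), $\|\xi_h^k\|_{h,k-1}^2\le8\beta_h^K$. Lemma T2 then gives
$$\sum_k(e_h^k)^2\le2dH^2+64dL\beta_h^K\le322\,dLR^2\iota+256\,\sigma dL\,\mathbf 1\{h\in\mathcal H\}W_{h+1}^2 .$$

**Step 4: Combining the bounds.** Substituting in (7) and using $1\le\Lambda\le\sqrt2$,
$$W_h\le\Lambda\sqrt{1+1/H}\,\big(1+32\sqrt{\sigma dL}\,\mathbf 1\{h\in\mathcal H\}\big)W_{h+1}+38R\sqrt{HdL\iota}.$$
Unroll this from $W_{H+1}=0$. The theorem follows because $(1+1/H)^{H/2}\le\sqrt e$ and $38\sqrt e<63$. ∎

#### 8.1.3 Proof of Theorem 2

**Step 1: Parameters.** Set
$$(p,q,\Gamma)=\begin{cases}(2\sigma,\ \sigma,\ 1/32)&\text{TV},\\(1,\ 1,\ \sqrt\sigma/32)&\chi^2,\text{ KL}.\end{cases}$$
For $Y\sim\mu$ with values in $[1,5]$, define
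$$\varrho(\mu)=\begin{cases}2\int_0^\infty\big(\mathbb P(Y>y)-\frac12\big)_+dy&\text{TV},\\ \rho(Y)&\chi^2,\text{ KL}.\end{cases}$$
Suppose $V$ equals $c+\Delta Y$ with probability $p$ and $0$ otherwise, where $c\ge0$ and $\Delta>0$. In all three cases, using (1) for TV,
$$\rho(V)=q\big(c+\Delta\varrho(\mu)\big).\tag{8}$$

Let $N=4HK$ and $\gamma=2\sqrt{(\log N)/n}$. Then $D=(230\gamma)^{-2}$, so $\gamma\le1/230$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with $|\langle v_a,v_i\rangle|\le\gamma$ for $a\ne i$. Indeed, for random normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2N^{-2}$.

Put $A=q\Gamma/(5\gamma)$. Since $(230/160)^2>2$, we have $A^2\ge p\sigma D$. Define
$$\Delta_1=\frac1{40}\min\Big\{1,\sqrt{D(\sigma D)^m/K}\Big\},\qquad\Delta_{h+1}=\Delta_h/A\quad(h\le m).$$
Then
$$\Delta_{m+1}^2\le\frac{D}{1600\,Kp^m}.\tag{9}$$
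Every $\Delta_h$ is at most $1/40$. If $\sigma^2D\ge1$, this holds because $A\ge1$. If $K\ge D\sigma^{-m}$, it holds at both ends of the geometric sequence, by (9) and $p\ge\sigma$.

**Step 2: The models.** The action set is $[N]$. Every step has the absorbing zero-reward state $\bot$. Steps $1,\dots,m+1$ also have *live* states $s=(\ell,w)$, with a tag $\ell\in[5K^2]$ and weights $w\in[1,5]^N$. Step $m+2$ has a state $\top$, which pays $1$ and moves to $\bot$. The initial state has a uniformly random tag and $w=(1,\dots,1)$.

For a live pair, define
$$\alpha_i(s,a)=\frac{w_a\langle v_a,v_i\rangle\,\mathbf 1\{a\ne i\}}{5\gamma}\in[-1,1].$$
Lemma K2 supplies laws $\mu_\alpha$ with $\varrho(\mu_\alpha)=\varrho_0+\Gamma\alpha$. For any $\alpha'\in[-1,1]$, it also writes $\mu_\alpha$ as a mixture of two laws that both have $\varrho$-value $\varrho_0+\Gamma(2+\alpha')$. We call this the *splitting of $\mu_\alpha$ toward $\alpha'$*.

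A model $M^{j,\zeta}$ is specified by a hidden action $j\in[N]$ and a table $\zeta$. For each $h\le m$, live pair $(s,a)$, and $i\ne j$, the table selects one component of the splitting of $\mu_{\alpha_i(s,a)}$ toward $\alpha_j(s,a)$.

- **Steps $h\le m$.** A live pair pays $\Delta_hw_j\mathbf 1\{a=j\}$. With probability $1-p$ it moves to $\bot$. Otherwise it moves to $(\ell,w')$, where the coordinates of $w'$ are independent. Coordinate $j$ has law $\mu_{\alpha_j(s,a)}$. Each other coordinate has the law selected by $\zeta$.
- **Step $m+1$.** A live pair pays $0$. It moves to $\top$ with probability $\kappa\big(\frac14+\Delta_{m+1}w_a\langle v_a,v_j\rangle\big)$, and to $\bot$ otherwise. Here $\kappa(y)$ is the Bernoulli parameter with worst-case expectation $y\in[\frac18,\frac38]$, given by Lemma K3.

The live states at step $h+1$ are those that can be produced from step $h$ by the finitely supported laws $\mu_{\alpha_i(s,a)}$. The state space is thus finite and common to all models.

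**Step 3: Completeness and dimension.** For $h\le m+1$, define
$$f_h^{i,c}(s,a)=c+\Delta_hw_a\langle v_a,v_i\rangle$$
on live states, and $f_h^{i,c}(\bot,a)=0$. Since $w_i\ge1>5\gamma$, action $i$ is greedy, and
$$V_{f_h^{i,c}}(\ell,w)=c+\Delta_hw_i .$$

Fix $M^{j,\zeta}$, $h\le m$ and $c\ge0$. Whichever components $\zeta$ selects, the law of $w_i'$ has $\varrho$-value
$$\varrho_0+2\Gamma\mathbf 1\{i\ne j\}+\Gamma\alpha_j(s,a).$$
Also, $q\Delta_{h+1}\Gamma\alpha_j(s,a)=\Delta_hw_a\langle v_a,v_j\rangle\mathbf 1\{a\ne j\}$, and the reward supplies the missing term at $a=j$. By (8),
$$\mathcal T_hf_{h+1}^{i,c}=f_h^{j,c'},\qquad c'=q\big(c+\Delta_{h+1}(\varrho_0+2\Gamma\mathbf 1\{i\ne j\})\big).\tag{10}$$

Let $C_{m+1}=\{1/4\}$. Let $C_h$ contain both possible values of $c'$ for each $c\in C_{h+1}$. Put
$$\mathcal F_h=\{f_h^{i,c}:i\in[N],\ c\in C_h\}\qquad(h\le m+1).$$
Let $\mathcal F_{m+2}$ contain only the indicator of $\top$, and let all later classes be $\{0\}$. The backup of that indicator is $f_{m+1}^{j,1/4}$. Together with (10), this proves Assumption 1 in every model.

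We have $|\mathcal F|\le2^mN$. Every element of $\mathcal F_h$ is the backup of an element of $\mathcal F_{h+1}$ in some model. By induction, it takes values in $[0,H-h+1]$.

All these functions are linear in the feature equal to $(1,w_av_a)$ at live pairs, $(1,0)$ at $\top$, and $0$ at $\bot$. Features have norm at most $6$, and residuals have parameter norm at most $H+1$. Lemma T3 proves (ii).

**Step 4: The dual class.** By (10), $Q_h^\star=f_h^{j,c_h^\star}$, where $c_h^\star$ does not depend on $j$ or $\zeta$. At a live pair with $h\le m$, the next value $V_{h+1}^\star$ therefore has the form in (8), with
$$c=c_{h+1}^\star,\qquad\Delta=\Delta_{h+1},\qquad\mu=\mu_{\alpha_j(s,a)}.$$
At step $m+1$ it is Bernoulli. At all other pairs it is zero, and the trivial multiplier is optimal.

None of these laws depends on $\zeta$. Lemma K4 thus gives one function $g_h^j$ that is optimal for $Q_{h+1}^\star$ in every $M^{j,\zeta}$. Take $\mathcal G_h=\{g_h^j:j\in[N]\}$.

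By the same lemma, these functions coincide for TV and satisfy Assumption 3 for $\chi^2$. Steps $h>m$ are dual complete because $\mathcal F_{h+1}$ is a singleton. This proves (i) and (iii).

**Step 5: The hidden action is not found.** Fix an algorithm. Let $E_j$ be the event that it never plays action $j$. We use three auxiliary models.

- $\overline M^j$ is defined like $M^{j,\zeta}$, except that every coordinate $w_i'$ has the unsplit law $\mu_{\alpha_i(s,a)}$. Its transitions at steps $h\le m$ do not depend on $j$.
- $M^0$ has the same transitions at steps $h\le m$, but zero rewards there. At step $m+1$, every live pair moves to $\top$ with probability $\kappa(1/4)$.
- $\widetilde M^j$ behaves like $M^0$ on action $j$ and like $\overline M^j$ on all other actions.

The algorithm plays at most $HK=N/4$ distinct actions. Hence some $j$ has $\mathbb P_{M^0}(E_j)\ge3/4$. Fix this $j$.

The models $\widetilde M^j$ and $M^0$ differ only at live pairs of step $m+1$ with $a\ne j$. The expected number of visits to live states at that step is $Kp^m$. The chain rule, Lemma K3 and (9) give
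$$\mathrm{KL}\big(\mathbb P_{\widetilde M^j}\,\|\,\mathbb P_{M^0}\big)\le Kp^m\cdot48\,(5\gamma\Delta_{m+1})^2\le\gamma^2D<\frac1{50}.$$
The models $\overline M^j$ and $\widetilde M^j$ agree until $j$ is played. By Pinsker's inequality,
$$\mathbb P_{\overline M^j}(E_j)=\mathbb P_{\widetilde M^j}(E_j)\ge\frac34-\frac1{10}.$$

Now draw the entries of $\zeta$ independently before the interaction, each with the mixing probabilities of its splitting. The $K$ tags are distinct with probability at least $9/10$. Given distinct tags, no live pair is visited twice. The entries used at each visit are then independent of all earlier observations, so the next state has the unsplit law. Thus, given distinct tags, the interaction has exactly the same law as in $\overline M^j$.

It follows that some fixed $\zeta$ has
$$\mathbb P_{M^{j,\zeta}}(E_j)\ge\frac34-\frac1{10}-\frac1{10}>\frac12 .$$

**Step 6: Regret.** At an initial state, each action $a\ne j$ has
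$$V_1^\star(s)-Q_1^\star(s,a)\ge(1-\gamma)\Delta_1\ge\Delta_1/2.$$
Since $V_1^\pi(s)\le\mathbb E_{a\sim\pi_1(s)}Q_1^\star(s,a)$, the expected regret in $M^{j,\zeta}$ is at least $K\Delta_1/4$. This is (iv). ∎

#### 8.1.4 Proof of Corollaries 1 and 2

The upper bounds follow from Theorem 1 with $\delta=1/K$.

For the lower bound in Corollary 1, choose $n\asymp d/\log(HK)$ so that the dimension in Theorem 2(ii) is at most $d$. Then $D\asymp d/\log^2(HK)$, and $1\le D\le d$ for a large enough $C$.

If $\sigma D\ge1$, then $K\ge D^{m+1}\ge\max\{D\sigma^{-m},D(\sigma D)^m\}$. Theorem 2 gives the bound $\sqrt{DK(\sigma D)^m}/160$. If $\sigma D<1$, its case $m=0$ gives $\sqrt{DK}/160$. In both cases,
$$\mathfrak R_m(d,\sigma,K)\ge\frac{2^{-m/2}}{160}\sqrt{DK(1+\sigma D)^m}.$$

For Corollary 2, take $m=H-2$ and $n=\lceil460^2\sigma^{-2}\log(4HK)\rceil=O(H/\sigma^2)$. Then $\sigma^2D\ge1$ and $\sigma D\ge9$, so $D(\sigma D)^m\ge K$. Theorem 2 gives the claim. ∎

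### 8.2 Key Lemmas

**Lemma K1 (Confidence sets).** Suppose (4) and (5) hold. Then for all $h$ and $k$:

- (a) $(Q_h^\star,Q_{h+1}^\star)$ passes at time $k$, and $Q_h^\star\in\mathcal F_h^k$. In particular, the fallback in Algorithm 1 is never used.
- (b) If $f'\in\mathcal F_{h+1}^k$ and $(f,f')$ passes at time $k$, then $\|f-\mathcal T_hf'\|_{h,k}^2\le8\beta_h^k$.

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

Let $f'\in\mathcal F_{h+1}^{k-1}$. The sets are nested, so both $V_{f'}$ and $V_{h+1}^\star$ lie in the band of every episode $t\le k$. By Assumption 3, the truncation at $B$ is inactive on the nominal support. Hence
$$\mathbb E_h^ty_h^t(f',g)=\mathcal T_hf'(x_h^t)+\Pi(V_{f'})-\mathbb E_h^t\widehat\psi,$$
where the premium is taken under $P_h^\star(\cdot|x_h^t)$.

Let $g^\circ\in\mathcal G_h$ be optimal for $Q_{h+1}^\star$ if $h\in\mathcal H$, and optimal for $f'$ otherwise. Put
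$$b_t=\mathbf 1\{h\in\mathcal H\}\big(\sigma\,\mathbb E_h^t[\omega_{h+1}^t(s_{h+1}^t)^2]\big)^{1/2}.$$
Use Lemma 1 if $h\in\mathcal H$, and (2) otherwise. This gives
$$\mathbb E_h^ty_h^t(f',g)\le\mathcal T_hf'(x_h^t)+b_t\ \text{ for all }g,\qquad\mathbb E_h^ty_h^t(f',g^\circ)\ge\mathcal T_hf'(x_h^t)-b_t .$$

For $f\in\mathcal F_h$, let $S(u)$ be the maximum in (3), and let $\xi=f-\mathcal T_hf'$. Using $u\ge0$, (4), the inequality $ub\le u^2/8+2b^2$, and then (5), we obtain
$$\Big|S(u)+\sum_{t\le k}u(x_h^t)\xi(x_h^t)\Big|\le\tfrac14\|u\|_{h,k}^2+R^2\iota+2\sum_{t\le k}b_t^2\le\tfrac14\|u\|_{h,k}^2+\beta_h^k.\tag{11}$$

For $(Q_h^\star,Q_{h+1}^\star)$ we have $\xi=0$, so this pair passes. Backward induction on $h$ proves (a).

By completeness, $\xi_+$ and $(-\xi)_+$ belong to $\mathcal W_h$. For either choice of $u$, the sum $\sum_{t\le k}u(x_h^t)\xi(x_h^t)$ has absolute value $\|u\|_{h,k}^2$. If the pair passes, (3) and (11) give
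$$\|u\|_{h,k}^2\le\tfrac12\|u\|_{h,k}^2+2\beta_h^k.$$
Adding the two resulting bounds proves (b). ∎

In the next three lemmas, $\sigma\le1/9$, and $p,\Gamma,\varrho$ are as in Step 1 of Section 8.1.3.

**Lemma K2 (Splitting).** There are $\varrho_0>0$ and finitely supported laws $\mu_\alpha$ on $[1,5]$, for $\alpha\in[-1,1]$, with $\varrho(\mu_\alpha)=\varrho_0+\Gamma\alpha$. For every $\alpha'\in[-1,1]$, the law $\mu_\alpha$ is a mixture of two laws on its support, each with $\varrho$-value $\varrho_0+\Gamma(2+\alpha')$.

*Proof.* Put $b=\Gamma(2+\alpha'-\alpha)\in[0,4\Gamma]$. We need two components whose $\varrho$-values both exceed $\varrho(\mu_\alpha)$ by exactly $b$.

*TV.* Describe a law on $\{1,2,3\}$ by $(p_2,p_3)=(\mathbb P(Y\ge2),\mathbb P(Y\ge3))$. Its $\varrho$-value is
$$1+2(p_2-\tfrac12)_++2(p_3-\tfrac12)_+ .$$
Let $\mu_\alpha$ have $p_2=\frac34+\frac{\Gamma\alpha}2$ and $p_3=\frac12$, so that $\varrho_0=\frac32$. It is the equal mixture of
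$$(p_2-\tfrac b2,\ \tfrac12+b)\qquad\text{and}\qquad(p_2+\tfrac b2,\ \tfrac12-b).$$
The first coordinates lie in $[\frac{43}{64},\frac{53}{64}]$ and the second in $[\frac38,\frac58]$, so both pairs define laws. Both have $\varrho$-value $\varrho(\mu_\alpha)+b$.

*$\chi^2$ and KL.* Let $X$ be a uniform sign, and put $\tau=-\rho(X)$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $0\le\tau\le\sqrt{2\sigma}<\frac12$. Let $Y_\lambda$ equal $X+\tau$ on an independent event of probability $\lambda$, and $0$ elsewhere. The function $J(\lambda)=\rho(Y_\lambda)$ is continuous, as noted after (2), and $J(0)=J(1)=0$.

For $\lambda=1/4$, take $z=1-2\sqrt\sigma X$ on that event and $z=1$ elsewhere. Then $z\ge0$, $\mathbb Ez=1$ and $\mathbb E(z-1)^2=\sigma$, so $z$ is feasible for both divergences. Hence
$$J(1/4)\le\frac{\tau-2\sqrt\sigma}4\le-\frac{\sqrt\sigma}8=-4\Gamma .$$

Let $\mu_\alpha$ be the law of $3+\Gamma\alpha+Y_{1/4}$, so that $\varrho_0=3+J(1/4)\ge2$. By the intermediate value theorem, there are $\lambda_-\le\frac14\le\lambda_+$ with $J(\lambda_\pm)=J(1/4)+b$. The law of $Y_\lambda$ is affine in $\lambda$. The laws of $3+\Gamma\alpha+Y_{\lambda_\pm}$ are therefore the required components. ∎

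**Lemma K3 (Bernoulli transitions).** For each $y\in[\frac18,\frac38]$, there is $\kappa(y)\in[y,y+\frac14]$ with $\rho(\mathrm{Ber}(\kappa(y)))=y$. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(\kappa(y))\,\|\,\mathrm{Ber}(\kappa(\tfrac14))\big)\le48\,(y-\tfrac14)^2 .$$

*Proof.* The function $I(\kappa)=\rho(\mathrm{Ber}(\kappa))$ is convex and continuous, with $I(0)=0$. It satisfies $\kappa-\frac14\le I(\kappa)\le\kappa$, by (1) or Pinsker's inequality. This gives $\kappa(y)$.

By convexity, every secant slope to the right of $\kappa(y)$ is at least $y/\kappa(y)\ge1/3$. Thus $y\mapsto\kappa(y)$ is $3$-Lipschitz. Finally, use
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')}$$
with $a'=\kappa(\frac14)\in[\frac14,\frac12]$. ∎

**Lemma K4 (Optimal multipliers).** Consider the following two types of $[0,H]$-valued variable.

1. $V$ has the form in (8), with $\mu=\mu_\alpha$ and $\Delta\le1/40$.
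2. $V\sim\mathrm{Ber}(\kappa)$, with $\kappa\in[\frac18,\frac58]$.

Each has an optimal multiplier. For TV, it can be chosen independently of $\alpha$ and $\kappa$. For $\chi^2$, it can be chosen so that $\psi\le1$ on $c+\Delta[1,5]$ for type 1, and on $[0,1]$ for type 2.

*Proof.* *TV.* A multiplier $\nu$ is optimal whenever $\mathbb P(V>\nu)\le\sigma\le\mathbb P(V\ge\nu)$. Indeed, some feasible $z$ is then $0$ above $\nu$ and $1$ below it, and it satisfies $\mathbb E[(1-z)V]=\mathbb E\psi_\nu(V)$. Take $\nu=c+2\Delta$ for type 1 and $\nu=1$ for type 2.

*$\chi^2$.* Let $\bar v$ and $\varsigma$ be the mean and standard deviation of $V$, and put $z=1-\sqrt\sigma(V-\bar v)/\varsigma$. For type 1, we have $\varsigma\in[\Delta/2,\Delta]$ and $V-\bar v\le3\Delta/2$, so $z\ge0$. For type 2, $z\ge0$ follows from $\sigma(1-\kappa)\le\kappa$. Thus $z$ is feasible, and $\Pi(V)\ge\sqrt\sigma\,\varsigma$.

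Take $(\eta,\nu)=(\varsigma/(2\sqrt\sigma),\bar v)$. Since $\phi^\star(y)\le y+y^2/4$,
$$\psi_{\eta,\nu}(v)\le\frac{\sqrt\sigma}2\Big(\varsigma+\frac{(v-\bar v)^2}{\varsigma}\Big).$$
At $v=V$ the right side has mean $\sqrt\sigma\,\varsigma$, so this multiplier is optimal. On the stated ranges, the right side is at most $33\Delta/6$ for type 1. For type 2 it is at most $3/4$, because $\varsigma\in[\frac14,\frac12]$.

*KL.* For both types, $\mathbb P(V=\min V)\le7/8<e^{-\sigma}$. Consider the normalized densities $z\propto e^{-V/\eta}$. Their divergence is continuous in $\eta$. It tends to $0$ as $\eta\to\infty$, and to $-\log\mathbb P(V=\min V)>\sigma$ as $\eta\to0$.

Choose $\eta$ with divergence $\sigma$, and write $z=e^{(\nu-V)/\eta-1}$. Since $\phi^\star(y)=e^{y-1}$, substitution gives $\mathbb E\psi_{\eta,\nu}(V)=\mathbb E[(1-z)V]\le\Pi(V)$. ∎

### 8.3 Technical Lemmas

These arguments are standard. Lemmas T2 and T3 adapt those of [6, 7] to Definition 1.

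**Lemma T1 (Concentration).** Let $(X_t)$ be adapted, and let $\mathbb E_t$ denote conditional expectation given the past. Each statement holds for all $k$ simultaneously with probability at least $1-e^{-\iota}$.

- (a) If $X_t$ conditionally lies in an interval of length $R$ and $u_t$ is predictable, then
$$\sum_{t\le k}u_t(X_t-\mathbb E_tX_t)\le\tfrac18\sum_{t\le k}u_t^2+R^2\iota.$$
- (b) If $X_t\in[0,M]$ and $\lambda>0$, then
$$\sum_{t\le k}\mathbb E_tX_t\le(1+\lambda)\Big(\sum_{t\le k}X_t+M\iota/\lambda\Big).$$

*Proof.* For (a), Hoeffding's lemma gives
$$\mathbb E_t\exp\big(u_t(X_t-\mathbb E_tX_t)/R^2\big)\le\exp\big(u_t^2/(8R^2)\big).$$
For (b), convexity and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give
$$\mathbb E_te^{-\lambda X_t/M}\le\exp\Big(-\frac{\lambda\,\mathbb E_tX_t}{(1+\lambda)M}\Big).$$
Apply Ville's inequality to the resulting supermartingales. ∎

**Lemma T2 (Squared residuals).** Let $d$ and $L$ be as in Theorem 1. Suppose residuals $\xi_k$ and pairs $x_k$ at one step satisfy $\sum_{t<k}\xi_k(x_t)^2\le\beta$ for all $k\le K$. Then
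$$\sum_{k\le K}\xi_k(x_k)^2\le2dH^2+8d\beta L.$$

*Proof.* Fix $y\ge2/\sqrt K$, and take $\lfloor4\beta/y^2\rfloor+1$ empty lists. Process in order the indices $k$ with $|\xi_k(x_k)|>y$. Append each to a list on whose current members $\sum_t\xi_k(x_t)^2\le y^2/4$. Such a list exists because the total over all lists is at most $\beta$.

Since $y\ge1/\sqrt K+y/2$, each list satisfies the condition of Definition 1 and has length at most $d$. Hence at most $d(1+4\beta/y^2)$ indices have $|\xi_k(x_k)|>y$. Integrating,
$$\sum_k\xi_k(x_k)^2\le4+\int_{2/\sqrt K}^H2y\,d\,(1+4\beta/y^2)\,\mathrm dy\le2dH^2+8d\beta L.\qquad∎$$

**Lemma T3 (Linear residuals).** Suppose all residuals have the form $\langle\vartheta,\varphi(x)\rangle$ in $\mathbb R^n$, with $\|\vartheta\|\le R_1$ and $\|\varphi\|\le R_2$. Then, for every family $\mathcal D$,
$$\dim^{\rm rob}_{\rm BE}(\mathcal F,\mathcal D,\varepsilon)=O\big(n\log(2+R_1R_2/\varepsilon)\big).$$

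*Proof.* Take a sequence of length $T$ as in Definition 1, with parameters $\vartheta_i$. Put
$$\varphi_i=\mathbb E_{\mu_i}\varphi,\qquad\Sigma_i=(\varepsilon/R_1)^2I+\sum_{t<i}\varphi_t\varphi_t^\top.$$
Then $|\langle\vartheta_i,\varphi_i\rangle|>\|\vartheta_i\|_{\Sigma_i}$, so $\|\varphi_i\|_{\Sigma_i^{-1}}>1$. The determinant therefore at least doubles at each step. Bounding it by the trace gives
$$2^T\le\Big(1+\frac{TR_1^2R_2^2}{n\varepsilon^2}\Big)^n,$$
which implies the claim. ∎
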